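# The sharp exponential rate of uniform recovery of smooth functions at high accuracy, and the cost of covering algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the functions on a box $D\subset\mathbb R^n$ whose directional derivatives of a fixed order $r\ge2$ are bounded by $M$. For sufficiently small $\varepsilon$, we determine up to a factor polynomial in $n$ how many values a deterministic method needs to recover them uniformly within $\varepsilon$. The answer is the volume of $D$ divided by that of a ball of radius $(\varepsilon/(b_rM))^{1/r}$, where $b_r$ is the height of the perfect B-spline. Well separated nodes miss this count by a factor exponential in $n$. For large $n$, every nearly optimal set contains many tiny clouds of at least $n^{r-1-o(1)}$ nodes. The same count is necessary for guaranteed deterministic global minimization, and a two-phase covering algorithm attains it on each fixed objective as $\varepsilon\to0$. For minimization bounds uniform in the objective, a further gap of $2^{n/r}$ remains.

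*Keywords:* Global optimization, covering algorithm, optimal recovery, curse of dimensionality, perfect spline.
*AMS Subject Classification 2010:* 90C26, 41A63, 65Y20.

## 1 Introduction

Our starting point is the problem

$$\min_{x\in D} f(x), \tag{P}$$

where $D\subset\mathbb R^n$, $n\ge2$, is a box with nonempty interior. The objective belongs to the class $F$ of functions $f\in C^{r-1}(\mathbb R^n)$, $r\ge2$, with locally Lipschitz derivatives of order $r-1$ and

$$|\partial_v^rf|\le M\quad\text{almost everywhere, for every unit vector } v. \tag{1}$$

For $r=2$ this says that the gradient is $M$-Lipschitz.

Covering algorithms [5] evaluate $f$ until no point of $D$ can hide a value more than $\varepsilon$ below the record. Ziadi and Bencherif-Madani [15] do this for $r=2$ along $\alpha$-dense curves. They spread the trial points over $D$, obtain the required density from Taylor's formula, and charge $n$ evaluations for a gradient. Their concern is that the cost grows quickly with $n$ and that differentiability is often poorly exploited. This raises two questions. How much volume can an evaluation exclude when smoothness is fully exploited? And should the trial points be spread out at all?

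Both questions concern the least number $N(\varepsilon)$ of values from which every $f\in F$ can be recovered on $D$ within $\varepsilon$. For Lipschitz functions this is a covering problem (Sukharev [12]). Babenko, Borodachov and Skorokhodov [1] reduced the case $r=2$, with values and gradients as data, to a covering problem. Borodachov [3] solved a problem with $r=3$ on polytopes. Ling and Liu [8] related the higher-order classes to coverings. We could not consult their paper, and claim no priority for the exponential rate when $r\le3$.

For general $r$, the best bounds with explicit dependence on $n$ that we know are those of Krieg [6, Theorem 3]. On the unit cube, with the derivatives of all orders up to $r$ bounded by one and $\varepsilon$ small, the number of values lies between $(c_r\sqrt n\,\varepsilon^{-1/r})^n$ and $(C_r\sqrt n\,\varepsilon^{-1/r})^n$. The two bounds differ by a factor exponential in $n$.

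We remove this exponential gap for every $r$. Let $\mu$ be Lebesgue measure and $\omega_n$ the volume of the unit ball, and put

$$b_r=\frac1{r!}\Big(1+2\sum_{i=1}^{\lfloor r/2\rfloor}(-1)^i\cos^r\frac{i\pi}{r+1}\Big),\qquad R=\Big(\frac{\varepsilon}{b_rM}\Big)^{1/r},\qquad V=\frac{\mu(D)}{\omega_nR^n}. \tag{2}$$

We prove that, with positive constants depending only on $r$,

$$c\,\frac{n^{r-1}}{(\ln n)^A}\,V\ \le\ N(\varepsilon)\ \le\ C\,n^{2r-2}(\ln n)\,V .$$

The lower bound holds for every $\varepsilon$. The upper bound holds once $\varepsilon/M$ is small in terms of $n$, $r$ and $D$.

The second question has a negative answer in high dimension. Nodes separated by a fixed fraction of $R$ must be exponentially more numerous than $V$. Krieg's construction uses small clouds of about $n^{r-1}$ points to imitate derivatives. We show that such clouds are forced, up to logarithmic factors in their size. In smooth convex minimization, the optimality of first-order finite differences at moderate accuracy was recently proved, by different means, in [14].

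The proofs rest on three facts. First, rotating an even function of one variable does not increase the bound (1). Second, Taylor's formula can be replaced by a sharper inequality whose only unknown term is an odd polynomial, and suitable nodes see both signs of every such polynomial. Third, a cloud that is too small cannot detect a derivative of order $r-1$ in a typical direction.

Section 2 states the recovery problem and proves the rotation property, and Section 3 treats the one-dimensional extremal problem. The nodes are built in Section 4 and the algorithm in Section 5. Section 6 shows that clouds are necessary, and Section 7 collects the complexity bounds.

## 2 The recovery problem and its properties

Dividing $f$ and $\varepsilon$ by $M$, we assume $M=1$, so that $\varepsilon=b_rR^r$. The norm is Euclidean and $B(x,\rho)$ is a closed ball. The letters $c,C,A$, with or without indices, denote positive constants depending only on $r$. Unindexed $c$ and $C$ may change from line to line. In Sections 4, 5 and 7, unless stated otherwise, $O$ and $o$ refer to $\varepsilon\to0$ with $n,r,D$ fixed. We write $q$ for the largest odd integer smaller than $r$, and $f^*=\min_Df$.

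**Definition 1.** *For a finite set of nodes $X\subset D$, let*

$$e(X)=\sup\{|f(z)|:\ z\in D,\ f\in F,\ f|_X=0\},\qquad N(\varepsilon)=\min\{|X|:\ e(X)\le\varepsilon\}.$$

Since $F$ is convex and symmetric, $N(\varepsilon)$ is the least number of values with which a deterministic method, adaptive or not, recovers every $f\in F$ uniformly on $D$ within $\varepsilon$. This goes back to Bakhvalov and Smolyak; see [6, Lemma 1].

**Lemma 1.** *If $g:\mathbb R\to\mathbb R$ is even and $g^{(r-1)}$ is $1$-Lipschitz, then $y\mapsto g(\|y\|)$ belongs to $F$.*

*Proof.* By polarization and the Arzelà–Ascoli theorem, $F$ is closed under locally uniform limits. After convolution with an even mollifier we may therefore assume that $g$ is smooth, and then so is $g(\|y\|)$. Lines through the origin need no argument. On any other line the function is $g(\rho)$, where $\rho=\sqrt{t^2+a^2}$ and $a>0$. By symmetry let $t\ge0$, and put $\gamma=t/\rho$.

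For $0\le x\le\rho$ define $G_j(t,x)$ by the power series

$$\sum_{j\ge0}G_j(t,x)\,\xi^j=\frac{a^2\xi^2}{\big((t-x\xi)^2+a^2(1-\xi^2)\big)^{3/2}}. \tag{3}$$

These kernels have three properties.

- The right side depends on $(t,x)$ only through $t-x\xi$, so $\partial_xG_{j+1}=-\partial_tG_j$.
- At $x=\rho$ the denominator is $(\rho-t\xi)^3$, so $G_j(t,\rho)=\binom j2\gamma^{j-2}a^2/\rho^3$. Since $d\gamma/dt=a^2/\rho^3$, we get $G_{j+1}(t,\rho)=\gamma G_j(t,\rho)+d(\gamma^j)/dt$.
- At $x=0$ the series is even in $\xi$. As $g$ is even, $G_{j+1}(t,0)\,g^{(j)}(0)=0$ for every $j$.

We claim that

$$\frac{d^j}{dt^j}\,g(\rho)=\gamma^jg^{(j)}(\rho)+\int_0^\rho G_j(t,x)\,g^{(j)}(x)\,dx. \tag{4}$$

This holds for $j=0$. By the first two properties, the derivative of the right side is

$$\gamma^{j+1}g^{(j+1)}(\rho)+G_{j+1}(t,\rho)g^{(j)}(\rho)-\int_0^\rho\partial_xG_{j+1}\,g^{(j)}\,dx.$$

Integration by parts and the third property give (4) for $j+1$.

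The kernels are nonnegative. Indeed, with $\beta=tx/\rho^2\ge0$ and $\beta'=a^2(\rho^2-x^2)/\rho^4\ge0$, the right side of (3) equals

$$\frac{a^2\xi^2}{\rho^3}(1-\beta\xi)^{-3}\Big(1-\frac{\beta'\xi^2}{(1-\beta\xi)^2}\Big)^{-3/2},$$

which has nonnegative coefficients. So the derivative of order $r$ is at most $S_r$ in absolute value, where $S_j=\gamma^j+\int_0^\rho G_j\,dx$. Integrating (3) gives

$$\sum_jS_j\xi^j=\frac1{1-\gamma\xi}+\frac{\xi}{1-\xi^2}\Big(\frac{\gamma}{\sqrt{1-(1-\gamma^2)\xi^2}}-\frac{\gamma-\xi}{1-\gamma\xi}\Big)=\frac{1+\gamma\xi\,\big(1-(1-\gamma^2)\xi^2\big)^{-1/2}}{1-\xi^2}.$$

Thus $S_j=1$ for even $j$. For odd $j$ we have $S_j=0$ if $\gamma=0$. If $\gamma>0$, then $S_j$ is a partial sum of the nonnegative binomial series of $\gamma\,(1-(1-\gamma^2))^{-1/2}=1$. In all cases $S_r\le1$. □

## 3 The one-dimensional extremal problem

Let $U_r$ be the Chebyshev polynomial of the second kind, whose zeros are $\cos\frac{i\pi}{r+1}$, $1\le i\le r$. The perfect B-spline of Louboutin and Schoenberg [11] is

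$$\psi(x)=\int_x^1\frac{(y-x)^{r-1}}{(r-1)!}\operatorname{sgn}U_r(y)\,dy\quad(|x|\le1),\qquad\psi(x)=0\quad(|x|>1).$$

The function $\operatorname{sgn}U_r$ is orthogonal on $[-1,1]$ to the polynomials of degree less than $r$. To see this, put $y=\cos\theta$ and note that $\operatorname{sgn}\sin(r+1)\theta$ has no frequency below $r+1$. Hence $\psi\in C^{r-1}(\mathbb R)$, $|\psi^{(r)}|\le1$, and $\psi$ is even. Direct integration gives $\psi(0)=b_r$, and $\psi(x)=(1-x)^r/r!$ for $\cos\frac\pi{r+1}\le x\le1$.

The next lemma will take the place of Taylor's formula.

**Lemma 2.** *We have $b_r>0$. For every $f\in F$ and $z\in\mathbb R^n$ there is an odd polynomial $p$ of degree at most $q$ such that, for all $x$,*

$$|f(z)-p(x-z)|\le b_r\|x-z\|^r+C\sum_{j<r}\|x-z\|^j\,\|D^jf(x)\|. \tag{5}$$

*Proof.* Consider the polynomial

$$H(y)=\frac{y^{r-1}}{(r-1)!}+\sum_{j\text{ odd},\ j<r}a_j\frac{y^{r-1-j}}{(r-1-j)!}.$$

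It has $\lfloor r/2\rfloor$ free coefficients, and $U_r$ has $\lfloor r/2\rfloor$ positive zeros. By Descartes' rule, a nonzero polynomial with $l$ terms has at most $l-1$ positive zeros, counted with multiplicity. So the $a_j$ can be chosen to make $H$ vanish at these points, and they are then its only positive zeros, all simple. It follows that $\operatorname{sgn}H=\operatorname{sgn}U_r$ on $(0,1)$.

Expanding each $g^{(j)}(0)$ about the point $1$ with integral remainder, we obtain

$$g(0)-\sum_{j\text{ odd},\ j<r}a_jg^{(j)}(0)=(-1)^r\int_0^1H\,g^{(r)}\,dy+\sum_{j<r}d_j\,g^{(j)}(1),$$

where the $d_j$ depend only on $r$. Taking $g=\psi$ gives $b_r=\int_0^1|H|>0$. Taking $g(y)=f(z+y(x-z))$ gives (5), with $p(v)=\sum_{j\text{ odd}}a_jD^jf(z)[v,\dots,v]$. □

**Proposition 1.** *For every $\varepsilon>0$ we have $N(\varepsilon)\ge V$.*

*Proof.* If $|X|<V$, the balls $B(x,R)$, $x\in X$, do not cover $D$. So some ball $B(z,\rho)$ with $z\in D$ and $\rho>R$ contains no node. By Lemma 1, the function $\rho^r\psi(\|y-z\|/\rho)$ lies in $F$. It vanishes on $X$ and exceeds $\varepsilon$ at $z$. □

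**Remark 1.** *For $r\le3$ the polynomial in (5) is linear, and it vanishes when $z$ is a stationary point. For $r\ge4$ it contains the third derivative at $z$, so stationarity does not remove it. We shall therefore ask more of the nodes than being $R$-dense.*

## 4 The construction of the nodes

Put $\alpha=1/(4n)$. We combine random covering, in the manner of Rogers [10], with the following form of the $\epsilon$-net theorem [2]. Let a family of sets have Vapnik–Chervonenkis dimension at most $d$. Then $C(d+\ln(1/\beta))$ independent random points meet every member of probability at least $1/8$, except with probability $\beta$. The sets $\{P\ge0\}$, with $P$ in a $d$-dimensional space of polynomials, form such a family [4].

**Lemma 3.** *There is a periodic set $Y\subset\mathbb R^n$, with at most $C(n^q+n\ln n)/\omega_n$ points per unit volume, that has the following property. For every $z$ and every odd polynomial $p$ of degree at most $q$, some $y\in Y$ satisfies $\|y-z\|\le1-\alpha$ and $p(y-z)\ge0$.*

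*Proof.* Take a Poisson process of intensity $\lambda/\omega_n$ on the torus $\mathbb R^n/4\mathbb Z^n$. The grid of step $1/(4n^2)$ has $(16n^2)^n$ points, and every $z$ is within $\alpha$ of one of them, say $z_0$. The ball $B_0=B(z_0,1-2\alpha)$ satisfies

$$B(z,1-3\alpha)\subset B_0\subset B(z,1-\alpha).$$

Since $p$ is odd, $p(\cdot-z)\ge0$ on at least half of $B(z,1-3\alpha)$. As $(1-3\alpha)^n\ge1/4$, this is at least $1/8$ of $B_0$.

The ball $B_0$ has volume at least $\omega_n/2$. It therefore receives at least $\lambda/4$ points, except with probability $e^{-\lambda/16}$. Given their number, these points are independent and uniform. Apply the $\epsilon$-net theorem in $B_0$ to all polynomials of degree at most $q$, for which $d=\binom{n+q}q\le Cn^q$.

With $\lambda=C(n^q+n\ln n)$, the probability of a failure at some $z_0$ is at most $1/4$. With probability at least $1/2$, the total number of points is at most twice its mean. Some realization satisfies both requirements. □

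For small $\varepsilon$ we now define a set $X_\varepsilon$. Its *centres* are the points of $(RY)\cap D$, together with $O(R^{1-n})$ grid points of $D$ near the boundary. The latter are chosen so that every point of $D$ within $R$ of $\partial D$ is within $(\varepsilon/2)^{1/r}$ of a centre. Each centre $y$ is replaced by the cloud

$$\{\,y+R^2(\pm\nu_1,\dots,\pm\nu_n):\ \nu\in\mathbb Z_{\ge0}^n,\ \nu_1+\dots+\nu_n\le r-1\,\},$$

with one choice of signs that keeps it inside $D$. This imitates derivatives as in [6]. The union of the clouds is $X_\varepsilon$.

**Proposition 2.** *If $\varepsilon$ is small in terms of $n,r,D$, then $e(X_\varepsilon)\le\varepsilon$ and $|X_\varepsilon|\le Cn^{r-1}(n^q+n\ln n)V$.*

*Proof.* A cloud has $\binom{n+r-1}{r-1}\le Cn^{r-1}$ points, and there are $o(V)$ boundary centres. This gives the count.

Let $f\in F$ vanish on $X_\varepsilon$. Its Taylor polynomial of degree $r-1$ at a centre $y$ is $O(R^{2r})$ on the cloud, which is unisolvent for that degree. Hence, uniformly in $f$ and $y$,

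$$\|D^jf(y)\|=O(R^{2(r-j)})=o(R^{r-j}),\qquad j<r. \tag{6}$$

If $z$ is within $R$ of $\partial D$, Taylor's formula gives $|f(z)|\le\varepsilon/2+o(\varepsilon)$. Otherwise take $p$ from Lemma 2. By Lemma 3, the ball $B(z,(1-\alpha)R)$ contains a centre where $p(\cdot-z)\ge0$ and a centre where $p(\cdot-z)\le0$. Applying (5) at these centres gives $|f(z)|\le(1-\alpha)^r\varepsilon+o(\varepsilon)$. □

## 5 The proposed covering algorithm

### 5.1 Description

The first phase samples $f$ on $X_\varepsilon$ and removes the regions that cannot improve the record by more than $\varepsilon$. The second phase samples the remaining regions more densely. Only evaluations of $f$ are counted, and we make no claim about arithmetic cost.

Divide $D$ into boxes, called cells, with sides between $R/2$ and $R$. By (6) and Taylor's formula, a grid of clouds in a cell $Q$ gives a set $X_Q\subset Q$ of $O(1)$ points with the following property: two functions of $F$ that agree on $X_Q$ differ by at most $\varepsilon/2$ on $Q$.

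### 5.2 The algorithm

**Algorithm 1.**

*Input:* $f\in F$ and an accuracy $\varepsilon$ small enough for Proposition 2.

1. Evaluate $f$ on $X_\varepsilon$ and set $f_\varepsilon=\min_{X_\varepsilon}f$.
2. Discard a cell $Q$ if every $g\in F$ that agrees with $f$ on $X_\varepsilon$ satisfies $g\ge f_\varepsilon-\varepsilon$ on $Q$.
3. In each remaining cell, evaluate $f$ on $X_Q$ and choose $g\in F$ with these values. Evaluate $f$ at a minimizer of $g$ over $Q$.

*Output:* the evaluated point with the smallest value.

The output is $\varepsilon$-optimal. If a cell containing a global minimizer is discarded, then $f^*\ge f_\varepsilon-\varepsilon$. If it is kept, step 3 finds a value at most $\min_Qg+\varepsilon/2\le f^*+\varepsilon$.

## 6 Necessity of the clouds

The function in Proposition 1 needs a ball free of nodes. We now allow nodes slightly inside the ball. Near such a node the function will keep a nonzero radial derivative of order $r-1$, which the neighbouring nodes fail to detect.

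Throughout this section $k=r-1$, $K\ge1$ is an integer, and

$$m=r+1+\lceil\ln K\rceil,\qquad0<\kappa\le c_0m^{-r},\qquad\eta=\kappa^{r+1},\qquad0<\delta\le\eta^2,\qquad t=\kappa\delta, \tag{7}$$

where $c_0$ is sufficiently small. For a node $x$, let $P_x$ be the orthogonal projection of $(\mathbb R^n)^{\otimes k}$ onto the span of the tensors $(y-x)^{\otimes k}$, $y\in X\cap B(x,\delta)$. Tensors carry the Hilbert–Schmidt norm.

**Lemma 4.** *Let $X\subset\mathbb R^n$ be finite. Suppose that every node $x$ with $\|x\|<1$ satisfies:*

*(a) $\|x\|\ge1-t$;*

*(b) $B(x,2\delta)$ contains at most $K$ nodes;*

*(c) $\|P_xu^{\otimes k}\|\le\eta$, where $u=x/\|x\|$.*

*Then some $f\in F$ vanishes on $X$ and has $f(0)\ge b_r/(1+C_2m^r\kappa t)$.*

*Proof.* Call the nodes with $\|x\|<1$ inner. Write $s=1-\|y\|$, and let $\partial$ denote differentiation in $y$ along an arbitrary fixed unit vector. Bounds on derivatives of order $r$ are meant almost everywhere. For $\|y\|\ge1/2$ and $i\le r$, the chain rule gives

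$$|\partial^i g(s)|\le|g^{(i)}(s)|+C\sum_{j<i}|g^{(j)}(s)|. \tag{8}$$

The constant does not depend on $n$, since the computation takes place in a plane. We also use the notation

$$J[w](s)=\frac1{k!}\int_0^\infty w(v)\,(s-v)_+^k\,dv.$$

This function vanishes for $s\le0$, and its derivative of order $r$ is $w$ for $s>0$. The proof has four parts.

**(A) A radial function with room near its boundary.** Let $\sigma=C_1m^r\kappa$ on $[0,2t]$, $\sigma=C_1m^r\kappa^2$ on $(2t,2\delta]$, and $\sigma=0$ elsewhere. Then $\int\sigma\le4C_1m^r\kappa t$. The constant $C_1$ is fixed in (D). After that, $c_0$ is taken so small that $\sigma\le1/2$ and $2\delta\le\min\{1/4,\,1-\cos\frac\pi{r+1}\}$.

Let $\zeta_1$ be a fixed smooth function equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Put

$$\Psi(y)=\psi(\|y\|)-\zeta_1(\|y\|)\,J[\sigma](s).$$

Then $\Psi(0)=b_r$, and for $s\le2\delta$ we have $\Psi=J[w](s)$ with $w=1-\sigma$. On $[0,1]$ the derivatives of $J[\sigma]$ of order less than $r$ are at most $\int\sigma$. So the radial profile of $\Psi$ has derivative of order $r$ bounded by $1+C\int\sigma$, and Lemma 1 gives

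$$|\partial^r\Psi|\le1+C_2m^r\kappa t. \tag{9}$$

The constants in (B) and (C) use only $1/2\le w\le1$, and do not depend on $C_1$.

**(B) A correction near each inner node.** Let $x$ be inner and $a=1-\|x\|\in(0,t]$. Define

$$\ell(y)=\langle u,x-y\rangle,\qquad p(y)=\langle P_xu^{\otimes k},(x-y)^{\otimes k}\rangle,\qquad w_0=w\,\mathbf 1_{[0,a+t]},\qquad\tau=\frac1{k!}\int w_0\le2t.$$

Let $\zeta(s)=\zeta_0(s/(Lt))$, where $\zeta_0$ is a fixed smooth function equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. The derivative of order $r$ of $\tau\zeta(s)(s-a)^k$ vanishes for $s>-Lt$ and is bounded by $C/L$. Fix $L=L(r)\ge1$ so that this bound is at most $1/2$. On $B(x,\delta)$, where $s\le2\delta$, put

$$\Delta_x=\tau\zeta(s)(\ell^k-p)-J[w_0](s),\qquad\text{so that}\qquad\Psi+\Delta_x=\tau\zeta(s)(\ell^k-p)+J[w-w_0](s).$$

At a node $y\in B(x,\delta)$ we have $\ell^k=p$, by the definition of $P_x$. Condition (c) then gives $|\ell|^k\le\eta\delta^k\le t^k$, so $s\le1-\langle u,y\rangle=a+\ell\le a+t$. Therefore

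$$\Psi+\Delta_x=0\quad\text{on }X\cap B(x,\delta). \tag{10}$$

To estimate the correction, write $\Delta_x=h(s)+\tau\zeta(s)E$, where

$$h(s)=\tau\zeta(s)(s-a)^k-J[w_0](s),\qquad E=\ell^k-(s-a)^k-p.$$

The function $\ell$ is the linear Taylor polynomial of $s-a$ at $x$, so $|\partial^i(\ell-s+a)|\le C\delta^{2-i}$. With (c) and $\delta\le\eta$, this gives $|\partial^iE|\le C\eta\delta^{k-i}$. Since $\eta\delta^k=\kappa^2t^k$ and $t\le\delta$, we obtain

$$|\partial^i(\tau\zeta E)|\le C\kappa^2t^{r-i},\qquad0\le i\le r. \tag{11}$$

For $s\le2t$ we have $|h^{(j)}|\le Ct^{r-j}$. For $2t\le s\le2\delta$ we have

$$h(s)=\frac1{k!}\int w_0(v)\big((s-a)^k-(s-v)^k\big)\,dv.$$

The leading terms cancel, so $|h^{(j)}|\le Ct^2\delta^{r-2-j}=C\kappa^2\delta^{r-j}$ there. By (8) and (11), for $1\le i\le r$,

$$|\partial^{r-i}\Delta_x|\le\begin{cases}Ct^i,&s\le2t,\\ C\kappa^2\delta^i,&s>2t.\end{cases} \tag{12}$$

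Finally, consider the profiles $J[w]$ and $J[w]+h$. Their derivatives of order $r$ are bounded by $\bar w$, where $\bar w=w$ for $s\ge0$ and $\bar w=1/2$ for $s<0$. Their lower derivatives are bounded by $C\delta\le C\kappa^2$. Hence, on $B(x,\delta)$,

$$|\partial^r\Psi|\le\bar w(s)+C\kappa^2,\qquad|\partial^r(\Psi+\Delta_x)|\le\bar w(s)+C\kappa^2. \tag{13}$$

**(C) A partition of unity.** For inner $x$ put $\beta_x(y)=(1-\|y-x\|^2/\delta^2)_+$, and let $W=\sum_x\beta_x^m$. Fix a smooth function $\theta$ with $0\le W\theta(W)\le1$, equal to $0$ for $W\le1/4$ and to $1/W$ for $W\ge1/2$. Set $\chi_x=\beta_x^m\theta(W)$. These functions are nonnegative, of class $C^r$, and supported in $B(x,\delta)$. Their sum is at most $1$, and equals $1$ at every inner node.

We have $|\partial^i\beta_x^m|\le C(m/\delta)^i\beta_x^{m-i}$. By (b), at most $K$ of the $\beta_x$ are nonzero at any point. Where $W\ge1/4$, Hölder's inequality and $m\ge\ln K$ give

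$$\sum_x\beta_x^{m-i}\le K^{i/m}W^{1-i/m}\le CW.$$

Since $|\theta^{(j)}(W)|\le CW^{-1-j}$, it follows that

$$\sum_x|\partial^i\chi_x|\le C(m/\delta)^i,\qquad i\le r. \tag{14}$$

**(D) Gluing.** Put

$$\tilde f=\Psi+\sum_x\chi_x\Delta_x=\Big(1-\sum_x\chi_x\Big)\Psi+\sum_x\chi_x(\Psi+\Delta_x).$$

The last sum vanishes on $X$ by (10). The term before it vanishes at the inner nodes by (C), and at the other nodes because $\Psi=0$ there. Also $\tilde f(0)=b_r$.

Outside the balls $B(x,\delta)$ the bound (9) applies. Inside them, use Leibniz's rule. The terms in which no $\chi_x$ is differentiated form a convex combination of the derivatives in (13). The other terms are $\binom ri\partial^i\chi_x\,\partial^{r-i}\Delta_x$ with $i\ge1$, and are bounded by (12) and (14). Thus

$$|\partial^r\tilde f|\le\bar w(s)+\begin{cases}Cm^r\kappa,&s\le2t,\\ Cm^r\kappa^2,&s>2t.\end{cases}$$

Choose $C_1$ at least as large as this $C$. The right side is then at most $1$, and $f=\tilde f/(1+C_2m^r\kappa t)$ has the required properties. □

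Condition (c) holds for most directions until the number of neighbours approaches $n^k$.

**Lemma 5.** *Let $P$ be an orthogonal projection of $(\mathbb R^n)^{\otimes k}$ of rank at most $c_1\eta^2n^k$, and let $u$ be uniform on the unit sphere. Then $\|Pu^{\otimes k}\|>\eta$ with probability at most $2e^{-cn\eta^2}$.*

*Proof.* The formula for spherical moments gives

$$\mathbb E\|Pu^{\otimes k}\|^2=\frac{\sum_\pi\operatorname{tr}(PT_\pi)}{n(n+2)\cdots(n+2k-2)}.$$

Here $\pi$ runs over the pairings of $k$ row indices and $k$ column indices, and $T_\pi$ is the corresponding product of Kronecker symbols.

If every row index is paired with a column index, then $T_\pi$ is a permutation matrix and $|\operatorname{tr}(PT_\pi)|\le\operatorname{rank}P$. Otherwise there are $j\ge1$ pairs within each side. Then $T_\pi$ has norm $n^j$ and rank $n^{k-2j}$, so $|\operatorname{tr}(PT_\pi)|\le n^{k-1}$. The expectation is therefore at most $C(c_1\eta^2+1/n)$. This is at most $\eta^2/4$ when $c_1$ is small and $n\eta^2$ exceeds a constant.

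The function $u\mapsto\|Pu^{\otimes k}\|$ is $k$-Lipschitz. By Lévy's inequality [7], it exceeds its mean by $\eta/2$ with probability at most $2e^{-cn\eta^2}$. When $n\eta^2$ is below the constant, the assertion is trivial for small $c$. □

**Theorem 1.** *Let $\varepsilon>0$ and let $X\subset D$ satisfy $e(X)\le\varepsilon$.*

*(i) Let $0<\delta_0\le1$ and $K\ln^A(K+2)\le cn^{r-1}$. If no ball of radius $\delta_0R$ contains more than $K$ nodes, then*

$$|X|\ge\frac V3\exp\Big(\frac{c\,\delta_0\,n}{\ln^A(K+2)}\Big).$$

*(ii) Let $n$ be large in terms of $r$, and $|X|\le n^{2r}V$. Then there are at least $V/15$ disjoint balls of radius at most $R(\ln n)^A/n$, each containing at least $n^{r-1}/(\ln n)^A$ nodes.*

*Proof.* Take parameters as in (7), with $K\le c_1\eta^2n^k$, and put $R'=(1+C_2m^r\kappa t)R$. Call a node heavy if more than $K$ nodes lie within $2\delta R'$ of it.

Take any $z\in D$ as origin and $R'$ as unit of length. If the hypotheses of Lemma 4 held, we would get

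$$e(X)\ge\frac{b_rR'^r}{1+C_2m^r\kappa t}>\varepsilon.$$

So some node within $R'$ of $z$ is heavy, or violates (a) or (c).

For a node $x$ that is not heavy, the points $z$ for which it violates (a) or (c) fill at most the fraction $(1-t)^n+2e^{-cn\eta^2}$ of $B(x,R')$, by Lemma 5. Since $t\le c_0\eta^2$, this is at most $3e^{-nt}$ when $c_0$ is small. Therefore

$$\mu(D)\le\mu\Big(\bigcup_{x\text{ heavy}}B(x,R')\Big)+3|X|\,\omega_nR'^n\,e^{-nt}. \tag{15}$$

*(i)* Choose $\kappa=c_2m^{-r}$, with $c_2\le c_0$ and $C_2c_2\le1/2$, and choose $\delta=\delta_0\eta^2/4$. For $A\ge r(2r+3)$, the assumption on $K$ gives $K\le c_1\eta^2n^k$. We have $R'\le(1+t/2)R$ and $2\delta R'\le\delta_0R$, so no node is heavy. Now (15) gives $|X|\ge Ve^{nt/2}/3$, where $t=\delta_0\kappa^{2r+3}/4$.

*(ii)* Choose

$$\kappa=(\ln n)^{-r-3},\qquad\delta=\frac{(\ln n)^{r+5}}n,\qquad t=\frac{(\ln n)^2}n,\qquad K=\lfloor c_1\eta^2n^k\rfloor.$$

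For large $n$ we have $K\ge1$ and $m\le C\ln n$. The conditions (7) then hold, and $R'\le(1+1/n)R$. The last term of (15) is at most $3e\,n^{2r}e^{-(\ln n)^2}\mu(D)\le\mu(D)/4$.

Let $Z$ be a maximal set of heavy nodes with mutual distances greater than $4\delta R'$. The balls $B(y,2\delta R')$, $y\in Z$, are disjoint, and each contains more than $K$ nodes. It remains to count them.

Every heavy node $x\notin Z$ is within $4\delta R'$ of some $y\in Z$. Suppose that $\|v\|\le1$ and that $x+R'v$ lies outside $B(y,(1+1/n)R')$. Then

$$2\langle v,x-y\rangle/R'>2/n-16\delta^2\ge1/n.$$

So $v$ has component at least $h_0=1/(8n\delta)$ in the direction of $x-y$. This cap lies in a ball of radius $\sqrt{1-h_0^2}$, so its relative volume is at most $e^{-nh_0^2/2}$. As $h_0=(\ln n)^{-r-5}/8$, for large $n$ all these caps together have volume at most $\mu(D)/4$.

By (15), the balls $B(y,(1+1/n)R')$, $y\in Z$, have total volume at least $\mu(D)/2$. Hence $|Z|\ge V/(2e^2)\ge V/15$. Any $A\ge(2r+3)(r+3)$ serves in both parts. □

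**Remark 2.** *Part (i) covers quasi-uniform sets. Suppose that $e(X)\le\varepsilon$, that $X$ is $\rho$-dense in $D$, and that its points are at least $\rho/\Lambda$ apart, with $\Lambda\ge1$. If $\rho\le R/2$, then $|X|\ge2^nV$ by volume. Otherwise (i) applies for large $n$, with $K=1$ and $\delta_0=1/(5\Lambda)$. In both cases $|X|\ge Ve^{cn/\Lambda}/3$.*

## 7 Complexity of recovery and of the covering algorithm

**Theorem 2.** *Let $r\ge2$ and $n\ge2$, and let $V$ be given by (2). Then*

$$c\,\frac{n^{r-1}}{(\ln n)^A}\,V\ \le\ N(\varepsilon)\ \le\ C\,n^{r-1}(n^q+n\ln n)\,V.$$

*The lower bound holds for all $\varepsilon>0$, and the upper bound for $\varepsilon\le\varepsilon_0(n,r,D)$. In the latter range,*

$$N(\varepsilon)=\mu(D)\Big(\big(1+O(\tfrac{\ln n}n)\big)\,\Gamma_r\sqrt n\;\varepsilon^{-1/r}\Big)^n,\qquad\Gamma_r=\frac{b_r^{1/r}}{\sqrt{2\pi e}},$$

*where the implied constant depends only on $r$.*

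*Proof.* The upper bound is Proposition 2. For large $n$, an optimal set either has more than $n^{2r}V$ nodes or contains the clouds of Theorem 1(ii), and both cases give the lower bound. For the remaining $n$ it follows from Proposition 1 after decreasing $c$. Stirling's formula for $\omega_n$ gives the last statement. □

Table 1 lists the first constants. For comparison, the grid estimate in [6] has $1/2$ in place of $\Gamma_r$ as $\varepsilon\to0$.

Table 1: The sharp constants.

| $r$ | $b_r$ | $\Gamma_r$ |
|---|---|---|
| 2 | $1/4$ | 0.1210 |
| 3 | $(2-\sqrt2)/12$ | 0.0884 |
| 4 | $(8-3\sqrt5)/192$ | 0.0693 |
| 5 | $(17-9\sqrt3)/1920$ | 0.0572 |

We now return to problem (P).

**Theorem 3.** *(i) A deterministic algorithm that uses function values in $D$ and returns an $\varepsilon$-optimal point for every $f\in F$ makes at least $N(\varepsilon)-1$ evaluations on $f=0$. Theorem 1 applies to these trial points together with the returned point.*

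*(ii) For each $f\in F$ and all $\varepsilon\le\varepsilon_0(f,n,r,D)$, Algorithm 1 returns an $\varepsilon$-optimal point after at most $Cn^{r-1}(n^q+n\ln n)V$ evaluations.*

*Proof.* *(i)* Let $X$ consist of the trial points and the returned point for $f=0$. The algorithm behaves identically on every $g\in F$ that vanishes on $X$, so $\min_Dg\ge-\varepsilon$. The same holds for $-g$, whence $e(X)\le\varepsilon$.

*(ii)* Correctness was shown in Section 5, and Proposition 2 bounds the cost of step 1. We show that, for almost every $z\in D$, the cells containing $z$ are discarded once $\varepsilon$ is small. Let $g\in F$ agree with $f$ on $X_\varepsilon$. Then $(g-f)/2$ belongs to $F$ and vanishes on $X_\varepsilon$.

- First case: $f(z)>f^*$. We have $g\ge f-2\varepsilon$ on $D$, while $f_\varepsilon\to f^*$ and the cells shrink. By continuity of $f$, the cells containing $z$ are eventually discarded.

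- Second case: $z$ is an interior point of $D$ and a density point of $\{f=f^*\}$. The functions $f_R(v)=R^{-r}(f(z+Rv)-f^*)$ lie in $F$. They vanish on subsets of $B(0,\sqrt n+1)$ whose relative measure tends to $1$. Their Taylor polynomials of degree $r-1$ at $0$ are bounded on these subsets, and hence have bounded coefficients. So the $f_R$ are relatively compact in $C^{r-1}$ of this ball, and every limit is zero. Thus
$$\|D^j(f-f^*)\|=o(R^{r-j})\quad\text{on }B(z,(\sqrt n+1)R),\qquad j<r.$$
In particular $f_\varepsilon\le f^*+o(\varepsilon)$. By (6), the same derivative bounds hold for $g-f^*$ at the centres in this ball, uniformly in $g$. Lemmas 2 and 3 then give $g\ge f^*-(1-\alpha)^r\varepsilon-o(\varepsilon)$ on the cells containing $z$. These cells are therefore eventually discarded.

By Lebesgue's density theorem, the two cases cover almost all of $D$. By dominated convergence, the total volume of the remaining cells tends to zero. There are thus $o(R^{-n})$ of them, and step 3 costs $o(V)$ evaluations. □

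**Remark 3.** *The threshold in Theorem 3(ii) depends on $f$. For the worst case over $F$ at a fixed $\varepsilon$, the classical comparison of optimization with recovery [9, 13] places the cost of (P) between $N(\varepsilon)-1$ and $N(\varepsilon/2)$. Theorem 2 then locates the corresponding constant between $\Gamma_r$ and $2^{1/r}\Gamma_r$. We do not determine it.*

## 8 Conclusions and future research

For every order $r\ge2$ and at high accuracy, the cost of deterministic uniform recovery on the class (1) is $V$ up to a polynomial factor in the dimension. The same holds for guaranteed global minimization when the least favourable objective is fixed before $\varepsilon$ tends to zero. In high dimension this rate cannot be reached with a bounded number of trial points in each ball of radius $\delta_0R$, for fixed $\delta_0$, whether or not they lie on a curve. Nearly optimal sets contain clouds as large, up to logarithms, as a finite-difference stencil for all derivatives of order $r-1$.

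Three questions are left open: the exact power of $n$ in Theorem 2, the largest $\varepsilon$ for which its upper bound holds, and the constant in Remark 3.

## References

[1] V.F. Babenko, S.V. Borodachov, D.S. Skorokhodov, *Optimal recovery of isotropic classes of twice-differentiable multivariate functions*, J. Complexity **26** (2010) 591–607.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler, M.K. Warmuth, *Learnability and the Vapnik–Chervonenkis dimension*, J. ACM **36** (1989) 929–965.

[3] S.V. Borodachov, *Optimal recovery of three times differentiable functions on a convex polytope inscribed in a sphere*, J. Approx. Theory **234** (2018) 51–63.

[4] R.M. Dudley, *Central limit theorems for empirical measures*, Ann. Probab. **6** (1978) 899–929.

[5] Y.G. Evtushenko, *Numerical Optimization Techniques*, Springer, Berlin, 1985.

[6] D. Krieg, *Uniform recovery of high-dimensional $C^r$-functions*, J. Complexity **50** (2019) 116–126; arXiv:1805.06220.

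[7] M. Ledoux, *The Concentration of Measure Phenomenon*, Amer. Math. Soc., Providence, 2001.

[8] B. Ling, Y. Liu, *Optimal recovery of isotropic classes of rth differentiable multivariate functions* (cited from memory).

[9] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Math. 1349, Springer, Berlin, 1988.

[10] C.A. Rogers, *A note on coverings*, Mathematika **4** (1957) 1–6.

[11] I.J. Schoenberg, *The perfect B-splines and a time-optimal control problem*, Israel J. Math. **10** (1971) 261–274.

[12] A.G. Sukharev, *Optimal method of constructing best uniform approximations for functions of a certain class*, USSR Comput. Math. Math. Phys. **18**(2) (1978) 21–31.

[13] G.W. Wasilkowski, *Some nonlinear problems are as easy as the approximation problem*, Comput. Math. Appl. **10** (1984) 351–363.

[14] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin, *Near-optimal deterministic exact-value complexity for smooth convex optimization*, arXiv:2609.18230, 2026.

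[15] R. Ziadi, A. Bencherif-Madani, *A mixed algorithm for smooth global optimization*, J. Math. Model. **11** (2023) 207–228.
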